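# Minimum Number of Variables in Sparse Quadratic Formulations of Generic Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many variables are needed to rewrite the minimization of a polynomial as a quadratically constrained quadratic program (QCQP) of prescribed treewidth. For a generic polynomial of degree $d\ge3$ in $q$ variables, the answer is determined for every treewidth, up to a factor polynomial in $\min\{q,d\}$. For fixed $d$ and unrestricted treewidth, it has order $q^{\lceil d/3\rceil}$, whereas the standard lifting has order $q^{\lceil d/2\rceil}$. The latter order is optimal at treewidth 1, the structure that yields semidefinite relaxations with solutions of rank at most 2. Between these extremes, the minimum follows an explicit staircase. The upper bound holds for every polynomial. The lower bound holds for every QCQP that keeps the original variables and reproduces the generic polynomial on an open set when the other variables are minimized out. It allows any number of constraints and needs no constraint qualification.**

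## I. Introduction

A common way to treat a polynomial optimization is to introduce auxiliary variables until only quadratic expressions remain. The resulting QCQP can be passed to a global solver or relaxed to a semidefinite program (SDP). Its number of variables sets the order of the matrix in the SDP, and its sparsity controls the rank of the solution.

Consider the problem

$$\min_{\mathbf x\in\mathbb R^q}\ P_0(\mathbf x)\quad\text{s.t.}\quad P_k(\mathbf x)\le0,\quad k=1,\dots,l, \tag{1}$$

with polynomials of degree at most $d$. Madani, Fazelnia and Lavaei [1] convert (1) to a QCQP through a *quadratic representation*, in which every auxiliary variable is a quadratic function of earlier ones. They bound its dimension by $O(qs\log d)$, where $s$ is the number of monomials. They then add variables until the sparsity graph has treewidth 1, since a solvable SDP relaxation of treewidth $t$ has a solution of rank at most $t+1$. Both steps enlarge the problem, which leads to the question studied here: *what is the smallest number of variables in a quadratic formulation of treewidth at most $t$?*

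Let $d\ge3$, $M_a=\binom{q+a}{a}$ and $M=M_d$, so that $M$ is the number of coefficients of $P_0$. Define $\Phi=\max\{\Phi_1,\dots,\Phi_5\}$, where

$$\Phi_1=M^{1/3},\qquad \Phi_2=\Big(\frac{M}{M_{\lfloor d/3\rfloor}}\Big)^{1/2},\qquad \Phi_3=\frac{M}{M_{\lfloor 2d/3\rfloor}}, \tag{2a}$$

$$\Phi_4=\Big(\frac Mt\Big)^{1/2},\qquad \Phi_5=\max_{0\le r<d}\ \frac{M}{tM_r+M_{d-r-1}}. \tag{2b}$$

We prove that the smallest number $n^{\min}$ of variables in a formulation of a generic polynomial, in the sense of Definition 2, satisfies

$$\Phi/24\ \le\ n^{\min}\ \le\ C\min\{q,d\}^{15}\,\Phi \tag{3}$$

for all $q,t\ge1$, with an absolute constant $C$. For problem (1), the lower bound applies if $P_0$ is generic and the feasible set has an interior point. The upper bound always applies after multiplication by $l+1$. For fixed $d$, estimate (3) has two consequences:

i) With no sparsity requirement, $n^{\min}$ has order $q^{\lceil d/3\rceil}$. If 3 does not divide $d$, this exceeds the bound $q^{d/3}$ that comes from counting parameters.

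ii) At treewidth $t$, it has order $\min_{r\ge d/3}\,(q^r+q^{d-r}/t)$, where $r$ ranges over integers. For a sextic, raising the treewidth from 1 to $q$ saves at most a constant factor, while raising it from $q$ to $q^2$ saves a factor of order $q$.

### A. Related Work

The standard quadratic formulation goes back to Shor [2] and uses all monomials of degree at most $\lceil d/2\rceil$. Several degree reduction schemes based on monomials are compared in [3]. Burer and Ye [4] rederive the rank-2 result of [1] through diagonal QCQPs. Liftings of small treewidth for low-rank polynomials are designed in [5]. In the different model of unconstrained binary quadratization, Anthony, Boros, Crama and Gruber [6] show that the worst-case number of auxiliary variables has order $2^{q/2}$. We know of no earlier matching bounds for continuous QCQP formulations.

The closest results come from algebraic complexity. At treewidth 1, the smallest dimension of a quadratic representation is, up to a constant factor, $q$ plus the number of nonscalar multiplications needed to evaluate the polynomial. Paterson and Stockmeyer [7] show that this number has order $\sqrt d$ for generic univariate polynomials. In general, counting parameters gives a lower bound of order $\sqrt M$, and Lovett [8] proves the upper bound $\sqrt M\,(qd)^{O(1)}$. Already in this case, (3) reduces the gap to a function of $\min\{q,d\}$ alone. It also covers all treewidths, as well as variables that are defined only implicitly.

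Several ideas are borrowed. Splitting monomials into factors is the method of [7], [8]. The random covering in Section III-B follows constructions of Turán systems [9], [10]. The degree thresholds $d/3$ and $2d/3$ are familiar from Hyafil's decomposition of arithmetic circuits [11]. Perturbing a degenerate implicit function and passing to a closure is in the spirit of Bürgisser [12].

The proof has three parts:

- **Three-factor splitting:** The polynomial is written as a sum of trilinear expressions in short lists of polynomials.
- **Removal of degeneracy:** An arbitrary formulation is approximated by penalty problems whose optimal values converge together with their derivatives.
- **Sensitivity analysis:** Every first-order change of such a value is a sum of products of three functions from a small space. This limits the set of attainable polynomials.

### B. Notations

Throughout, $d\ge3$ and $\kappa=\min\{q,d\}$. A *quadratic* is a real polynomial of degree at most 2. For lists or spaces of functions, $AB$ denotes the linear span of all products $ab$ with $a\in A$ and $b\in B$. A statement holds for a *generic* polynomial if its exceptions lie in a lower-dimensional semialgebraic subset of the polynomials of degree at most $d$. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

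The sequence $M_a$ is increasing and log-concave, with $M_0=1$. Hence

$$M_{a+b}\le M_aM_b,\qquad M_a\ge M^{a/d}\quad(0\le a\le d). \tag{4}$$

Also, $M\ge\binom{q+3}{3}$ implies $q\le M/4$ and $q\le2M^{1/3}$.

## II. Quadratic Formulation

This section defines the formulations under study and gives the basic construction. The following example shows where the saving comes from.

**Example 1.** *Let $P$ have degree 6, and let $U(\mathbf x)$ be the vector of monomials of degree at most 2. There are matrices $\mathbf C_i$ such that*

$$P(\mathbf x)=\sum_i U_i(\mathbf x)\,g_i,\qquad g_i=U(\mathbf x)^T\mathbf C_i\,U(\mathbf x).$$

*Taking the $g_i$ and the nonconstant entries of $U$ as variables makes $P$ quadratic. For $q=100$, this uses 10,301 variables, compared with 176,850 nonconstant monomials of degree at most 3. The coefficients of $P$ are now stored in the constraints.*

**Definition 1.** *A **representation** of polynomials $P_1,\dots,P_m$ with $n$ variables $\mathbf u=(\mathbf x,\mathbf y)$ consists of equations*

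$$y_j=Q_j(\mathbf x,y_1,\dots,y_{j-1}),\qquad j=1,\dots,n-q, \tag{5}$$

*and outputs $R_1,\dots,R_m$. All $Q_j$ and $R_k$ are quadratics, and substituting (5) into $R_k(\mathbf u)$ gives $P_k(\mathbf x)$.*

This is the notion of [1], where the constant 1 is counted as one more variable. The lower bound will be proved for a larger class.

**Definition 2.** *A **formulation** of a polynomial $P$ with $n$ variables $\mathbf u=(\mathbf x,\mathbf y)$ is a finite collection of quadratics $Q_0,Q_1,\dots$ such that*

$$P(\mathbf x)=\min_{\mathbf y}\{Q_0(\mathbf x,\mathbf y)\ :\ Q_k(\mathbf x,\mathbf y)\le0\ \text{ for all }k\ge1\} \tag{6}$$

*for all $\mathbf x$ in some nonempty open set, with the minimum attained.*

Every representation of $P$ is a formulation, since an equation is a pair of inequalities. In both definitions, the *sparsity graph* has the vertices $1,u_1,\dots,u_n$. Two distinct vertices are adjacent if their product occurs in a constraint, an objective or an output. Linear terms thus give edges at the vertex 1, as in [1]. Treewidth always refers to this graph.

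Defining a new variable as an affine function of earlier variables and their squares creates only edges at the vertex 1. In particular, a product $ab$ can be formed with three new variables and no other edges:

$$y_+=\frac{a+b}2,\qquad y_-=\frac{a-b}2,\qquad y=y_+^2-y_-^2. \tag{7}$$

This is the edge elimination of [1]. All single products below are formed in this way.

**Lemma 1.** *Let $A,B,C$ be lists of polynomials, each of which is 1 or is already a variable. Any $m$ polynomials in $ABC$ can be represented by adding*

$$O\big(m|A|+|B|+|C|+|B||C|/t\big)$$

*variables. The term $m|A|$ may be omitted if $A=\{1\}$. The new edges that avoid the vertex 1 join new variables and form a graph of treewidth at most $t-1$.*

*Proof.* If $t=1$, form all products $bc$ by (7). If $t\ge2$, divide $B$ into $\lceil |B|/(t-1)\rceil$ groups of at most $t-1$ members. For each group, make fresh copies of its members and of all members of $C$, and allow products between the two kinds of copies. This gives disjoint complete bipartite graphs, each of treewidth at most $t-1$.

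In either case, every element of $BC$ is now an allowed quadratic, which settles the case $A=\{1\}$. In general, write each target as $\sum_{a\in A}ag_a$ with $g_a\in BC$. Make every $g_a$ a variable and form $ag_a$ by (7). □

Adding one vertex to a graph raises its treewidth by at most 1. Therefore, any number of applications of (7) and Lemma 1 produce a representation of treewidth at most $t$.

## III. Construction of Small Representations

The goal of this section is the upper bound in (3). We first choose the sizes of the three lists in Lemma 1, and then construct the lists in two ranges of $q$.

### A. Choice of Sizes

Set $N=2\Phi$. It follows from (2) that

$$\min\big\{N^3,\ N^2M_{\lfloor d/3\rfloor},\ NM_{\lfloor2d/3\rfloor},\ tN^2\big\}\ge M, \tag{8a}$$

$$\max\{tNM_r,\ NM_{d-r-1}\}\ge M\qquad(0\le r<d). \tag{8b}$$

**Lemma 2.** *There are nonnegative integers $d_1,d_2,d_3$ with sum $d$, and real numbers $n_1,n_2,n_3$, such that*

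$$\frac{M}{M_{d-d_i}}\le n_i\le\min\{N,M_{d_i}\},\qquad n_1n_2n_3=M,\qquad n_2n_3\le tN. \tag{9}$$

*Proof.* Let $d_1$ be the least integer $r\ge\lceil d/3\rceil$ with $tNM_r\ge M$. Then $d_1\le d$. Put $d_2=\lceil(d-d_1)/2\rceil$ and $d_3=\lfloor(d-d_1)/2\rfloor$, so that

$$d_3\le d_2\le\lceil d/3\rceil\le d_1.$$

We have $NM_{d-d_1}\ge M$. This follows from (8a) if $d_1=\lceil d/3\rceil$, and from (8b) with $r=d_1-1$ otherwise. Let $a_i$ and $b_i$ be the lower and upper limits for $n_i$ in (9). The last inequality and (4) give $a_i\le b_i$ for all $i$.

We claim that $b_1b_2b_3\ge M$. If $M_{d_2}\le N$, this product equals $M_{d_1}M_{d_2}M_{d_3}$ or $NM_{d_2}M_{d_3}$. Both are at least $M$, by (4) and $NM_{d-d_1}\ge M$. If $M_{d_2}>N$, then

$$tNM_{\lceil d/3\rceil}>tN^2\ge M.$$

Hence $d_1=\lceil d/3\rceil$ and $d_3=\lfloor d/3\rfloor$. The product then equals $N^3$ or $N^2M_{\lfloor d/3\rfloor}$, and (8a) proves the claim.

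Take $n_1=b_1$. Log-concavity gives $M_{d-d_2}M_{d-d_3}\ge MM_{d_1}$, and therefore

$$a_2a_3\le M/M_{d_1}\le M/n_1\le b_2b_3.$$

By continuity, there are $n_2\in[a_2,b_2]$ and $n_3\in[a_3,b_3]$ with $n_2n_3=M/n_1$. This number is at most $tN$, because $tN^2\ge M$ and $tNM_{d_1}\ge M$. □

### B. Many Variables

A product of $d$ distinct factors can be split into three parts in many ways. Random lists of small density therefore suffice.

**Lemma 3.** *If $q\ge d^3$, every polynomial of degree at most $d$ has a representation of treewidth at most $t$ with $O(Nd^2\log d)$ variables.*

*Proof.* In this range,

$$q^a/a!\le M_a\le2q^a/a!\qquad(0\le a\le d). \tag{10}$$

Let $p=d^2$ and $h=\lceil(q+1)/p\rceil$. Arrange $1,x_1,\dots,x_q$, padded with zeros, in an array $\ell_{ij}$ with $0\le i<p$ and $1\le j\le h$. For $z=1,\dots,p+d$, let *class $z$* consist of the $h$ affine functions $\sum_i z^i\ell_{ij}$.

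Any $p$ classes span all affine functions, by the Vandermonde determinant. It follows that products of $d$ functions from distinct classes span all polynomials of degree at most $d$. Indeed, expand a product of $d$ affine functions one factor at a time, always using the classes that have not yet appeared in the current term.

Since $(p+d)h\le q(1+1/d)^2$, the number of products of $a\le d$ functions from distinct classes is

$$\binom{p+d}{a}h^a\le e^2M_a. \tag{11}$$

For $i=1,2,3$, form a random family $\mathcal F_i$ by including each set of $d_i$ classes with probability $\pi_i=n_i/M_{d_i}$. All choices are independent. Let $A,B,C$ be the lists of products that take one function from each class of a set in $\mathcal F_1,\mathcal F_2,\mathcal F_3$, respectively. By (11), their expected sizes are at most $e^2n_1$, $e^2n_2$ and $e^2n_3$. Each member can be formed with $O(d)$ variables. By (9) and independence, forming the lists and applying Lemma 1 has expected cost $O(Nd)$.

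Fix a set $S$ of $d$ classes. Let $X$ count its ordered partitions $(S_1,S_2,S_3)$ with $S_i\in\mathcal F_i$. From (9) and (10),

$$\mu:=\mathbb EX=\frac{d!\,\pi_1\pi_2\pi_3}{d_1!\,d_2!\,d_3!}\ge\frac18,\qquad \pi_i\binom d{d_i}\ge\frac14.$$

Two distinct partitions agree in at most one position. A given partition shares its $i$-th part with a fraction $1/\binom d{d_i}$ of all partitions. Consequently,

$$\mathbb EX^2\le\mu+\mu^2+\sum_{i=1}^3\frac{\mu^2}{\pi_i\binom d{d_i}}\le21\mu^2.$$

By the Cauchy–Schwarz inequality, $X>0$ with probability at least $1/21$. In that event, $ABC$ contains every product with one factor from each class of $S$.

There are at most $d^{3d}$ sets $S$. Hence $O(d\log d)$ independent trials cover all of them with probability at least $2/3$. By Markov's inequality, some outcome covers all of them at total cost $O(Nd^2\log d)$. For that outcome, the spaces $ABC$ together span all polynomials of degree at most $d$. Write the target as a sum with one term from each space, and apply Lemma 1 to each term. □

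### C. Few Variables

When $q$ is small, we instead encode the monomials as words and cut each word twice.

**Lemma 4.** *If $q<d^3$, every polynomial of degree at most $d$ has a representation of treewidth at most $t$ with $O(N\kappa^{15})$ variables.*

*Proof.* Let $D\in\{1,2,4,\dots\}$ be minimal with $d\le Dq^2$. Put $d'=\lfloor d/D\rfloor$ and $L=q+d'+1$. Then $2\le L\le3\kappa^3$.

Every exponent vector of degree at most $d$ has the form $D\beta+\rho$, where $\rho\in\{0,\dots,D-1\}^q$ and $\beta$ has degree at most $d'$. The number $M'$ of vectors of this form satisfies

$$M\le M'=D^q\binom{q+d'}q\le8M.$$

For $D=1$, we have $M'=M$. For $D>1$, use $D/d<2/q^2$ and $M'\le(d^q/q!)\prod_{j\le q}(1+jD/d)$.

Encode each vector by a word with two parts. The first lists the $q\log_2D$ binary digits of $\rho$, each of which contributes a factor $1$ or $x_i^{2^j}$. The second is a string of $d'$ stars and $q$ bars. A star preceded by exactly $i-1$ bars contributes $x_i^D$ if $i\le q$, and all other symbols contribute 1.

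The *state* of a prefix is its length while it lies in the first part, and afterwards the numbers of stars and bars used. The state determines the possible continuations and the factors that they contribute. Let $\sigma$ be the number of completions of a prefix. It starts at $M'$, ends at 1, and is divided by at most $L$ at each letter.

Cut each word at the first time that $\sigma\le n_2n_3$, and at the first time that $\sigma\le n_3$. Both thresholds lie in $[1,M']$. At each cut, $\sigma$ is therefore at least $1/L$ times the threshold. Each cut can occur in at most $2L^2$ states, since $\sigma$ depends only on the length within the first part.

Distinct first pieces extend to disjoint sets of words, so there are at most $LM'/(n_2n_3)\le8Ln_1$ of them. In the same way, at most $Ln_2$ middle pieces start from any given state, and at most $n_3$ last pieces do. The monomials of the pieces form lists with

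$$|A|\le8Ln_1,\qquad|B|\le2L^3n_2,\qquad|C|\le2L^2n_3,$$

and $ABC$ contains every monomial of degree at most $d$.

It remains to form the lists. The powers $x_i^{2^j}$ need $q\log_2D\le\log_2(8M)=O(N)$ squarings. The pieces of one list that start from a given state are the leaves of a prefix tree. Its inner nodes in the digit part have two children, and at most $L$ levels lie outside that part. The tree thus has $O(L)$ nodes per leaf, and each node needs at most one product. Together with Lemma 1 and (9), the total cost is $O(NL^5)$. □

**Theorem 1.** *For all $q,t\ge1$ and $d\ge3$, every polynomial of degree at most $d$ in $q$ variables has a representation of treewidth at most $t$ with $O(\kappa^{15}\Phi)$ variables.*

*Proof.* Combine Lemmas 3 and 4. The $q\le2\Phi$ original variables are absorbed in the bound. □

## IV. Lower Bound for Arbitrary Formulations

This section bounds the dimension of the set of polynomials that have a small formulation. The natural tool is the derivative of the optimal value with respect to the data. However, (6) need not have Lagrange multipliers or isolated minimizers, so an approximation step comes first.

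### A. Preliminaries on Semialgebraic Geometry

We use the following standard facts [13]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is smooth outside a relatively closed set of lower dimension.
- The members of a semialgebraic family of sets have a bounded number of connected components.
- Taking the closure of a semialgebraic set preserves its dimension.
- The image of a smooth semialgebraic map has dimension at most the largest rank of its differential.

**Lemma 5.** *Let $g_k$ be functions on an open cube that belong to one semialgebraic family and tend to 0 in measure. Then each partial derivative of any fixed order, which is defined almost everywhere, also tends to 0 in measure.*

*Proof.* Fix $\delta,\eta>0$. Consider the points near which $g_k$ is continuously differentiable and at which $|g_k|\le\delta$ and $|\partial_ig_k|\ge\eta$. On a line parallel to the $i$-th axis, they form a bounded number of intervals, each of length at most $2\delta/\eta$. Hence

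$$\operatorname{vol}\{|\partial_ig_k|\ge\eta\}\le\operatorname{vol}\{|g_k|>\delta\}+K\delta/\eta,$$

where $K$ is independent of $k,\delta,\eta$. Let $k\to\infty$ and then $\delta\to0$. The derivatives, extended by zero, again belong to one semialgebraic family, so the argument can be repeated. □

### B. Removal of Degeneracy

Fix $n$ and a sparsity graph $\mathcal G$ of treewidth at most $t$. It has at most $tn$ edges that avoid the vertex 1. Append one more auxiliary variable, so that $\mathbf y\in\mathbb R^{n+1-q}$ in the rest of this section. Let $\mathcal E$ be the span of 1, the $n+1$ variables, their squares, and the products given by the edges of $\mathcal G$. This space is invariant under translations, and

$$\dim\mathcal E\le2n+3+tn\le6tn. \tag{12}$$

**Definition 3.** *For $\theta=(F_0,\dots,F_{n+2})\in\mathcal E^{n+3}$, let*

$$G_\theta=F_0+\frac12\sum_{j=1}^{n+2}F_j^2. \tag{13}$$

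*A critical point of $G_\theta(\mathbf 0,\cdot)$ with nonsingular Hessian extends to a smooth branch $\mathbf y(\mathbf x)$ of critical points of $G_\theta(\mathbf x,\cdot)$. Let $\mathcal J$ be the set of all degree-$d$ Taylor polynomials at $\mathbf 0$ of the functions $G_\theta(\mathbf x,\mathbf y(\mathbf x))$ obtained in this way.*

The set $\mathcal J$ is semialgebraic.

**Lemma 6.** *Suppose that a polynomial $P$ of degree at most $d$ has a formulation with graph $\mathcal G$. Then some translate $P(\mathbf x^*+\cdot)$ lies in the closure of $\mathcal J$.*

*Proof.* Write $\mathbf y=(\mathbf y',z)$, where $z$ is the appended variable. Choose a semialgebraic minimizer $Y(\mathbf x)$ in (6). On some open cube $\Omega$, it is continuous and its set of active constraints is constant. After shrinking $\Omega$, there is a closed ball, with center $\mathbf y_0$ and radius $\delta$, that contains $Y(\Omega)$ and on which the inactive constraints hold for all $\mathbf x\in\Omega$.

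The common zero set of the active quadratics is also the common zero set of $n+1$ linear combinations $F_1,\dots,F_{n+1}$ of them. Indeed, each successive generic combination lowers the dimension of the set of unwanted complex zeros, until that set is empty. Put

$$F_{n+2}=\|\mathbf y'-\mathbf y_0\|^2+z^2-\delta^2.$$

For $\mathbf x\in\Omega$, every solution of $F_1=\dots=F_{n+2}=0$ gives a feasible point of (6), and one solution has $\mathbf y'=Y(\mathbf x)$. Thus

$$P(\mathbf x)=\min_{\mathbf y}\{Q_0\ :\ F_1=\dots=F_{n+2}=0\},\qquad\mathbf x\in\Omega. \tag{14}$$

For $k=1,2,\dots$, define

$$H_k=Q_0+\mathbf v_k^T\mathbf y+\frac k2\sum_{j=1}^{n+2}F_j^2,\qquad p_k(\mathbf x)=\min_{\mathbf y}H_k(\mathbf x,\mathbf y).$$

Here $\|\mathbf v_k\|\le1/k$, and $\mathbf v_k$ is chosen so that, for almost every $\mathbf x$, all critical points of $H_k(\mathbf x,\cdot)$ have nonsingular Hessians. Such a vector exists by Sard's theorem, applied to the gradient in $\mathbf y$, and Fubini's theorem.

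Fix $\mathbf x\in\Omega$. Evaluating $H_k$ at a minimizer of (14) shows that $\limsup p_k(\mathbf x)\le P(\mathbf x)$. Moreover,

$$H_k\ge Q_0-\|\mathbf y\|+\tfrac12F_{n+2}^2,$$

and the right side tends to infinity with $\|\mathbf y\|$. So the minimizers of $H_k(\mathbf x,\cdot)$ exist and are bounded uniformly in $k$. The penalty term stays bounded at these minimizers, and hence their limit points are feasible for (14). It follows that $p_k(\mathbf x)\to P(\mathbf x)$.

The functions $p_k-P$ belong to one semialgebraic family, with parameters $(k,\mathbf v_k)$. By Lemma 5, their derivatives of order at most $d$ tend to zero almost everywhere along a subsequence.

For each $k$, a semialgebraic selection of minimizers of $H_k$ is smooth near almost every point. We can therefore choose one $\mathbf x^*\in\Omega$ at which the derivatives converge and all these selections are smooth with nonsingular Hessians. After translation by $\mathbf x^*$, each $H_k$ has the form (13). The Taylor polynomials of $p_k(\mathbf x^*+\cdot)$ thus lie in $\mathcal J$, and a subsequence converges to $P(\mathbf x^*+\cdot)$. □

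### C. Sensitivity of the Optimal Value

Let $\mathcal R$ be the ring of power series in $\mathbf x$ modulo terms of degree greater than $d$. The *order* of an element is the lowest degree that occurs in it. Two observations will be used:

- In any subspace of $\mathcal R$, the elements of order greater than $r$ form a subspace of codimension at most $M_r$.
- The multiples of one such element form a space of dimension at most $M_{d-r-1}$.

**Lemma 7.** *Let $\nu=6n$ and $0\le r<d$. The dimension of $\mathcal J$ is at most each of the numbers*

$$\nu^3,\quad\ \nu^2M_{\lfloor d/3\rfloor},\quad\ M_{d-1}+\nu M_{\lfloor2d/3\rfloor},\quad\ t\nu^2,\quad\ \nu\,(tM_r+M_{d-r-1}). \tag{15}$$

*Proof.* The pairs consisting of $\theta$ and a critical point as in Definition 3 form a semialgebraic manifold, with $\theta$ as a local coordinate. The set $\mathcal J$ is its image under a smooth semialgebraic map. Let $T\subseteq\mathcal R$ be the image of the differential at an arbitrary point. It suffices to bound $\dim T$.

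The gradient of $G_\theta$ in $\mathbf y$ vanishes along the branch. Hence the derivative of the critical value in a direction $\dot\theta$ is

$$\dot F_0+\sum_{j=1}^{n+2}F_j\dot F_j,$$

evaluated at $(\mathbf x,\mathbf y(\mathbf x))$. Regard all functions as elements of $\mathcal R$ through this substitution. Let $W$ be the span of $1,F_1,\dots,F_{n+2}$, let $V$ be the span of $W$ and the $n+1$ variables, and let $E$ be the image of $\mathcal E$. By (12),

$$T\subseteq WE\subseteq VVV,\qquad\dim W\le\dim V\le2n+4\le\nu,\qquad\dim E\le t\nu.$$

This proves the first and fourth bounds.

For the second, write $V=V'\oplus V''$, where $V''$ consists of the elements of order greater than $\lfloor d/3\rfloor$. Then $V''V''V''=0$, so $VVV=V'VV$. Also, $\dim V'\le M_{\lfloor d/3\rfloor}$.

For the third, fix a basis of $V$. The degree-$d$ part of a product of three basis elements is a sum of products of their homogeneous parts. In each summand, one of these parts has degree $a\ge\lceil d/3\rceil$ and is multiplied by a form of degree $d-a$. Summing over $a$ and over the basis shows that the degree-$d$ parts of $T$ span a space of dimension at most $\nu M_{\lfloor2d/3\rfloor}$. The lower degrees contribute at most $M_{d-1}$.

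For the fifth, write $W=W'\oplus W''$, where $W''$ consists of the elements of order greater than $r$. Then $\dim W'E\le t\nu M_r$ and $\dim W''E\le\nu M_{d-r-1}$. □

**Theorem 2.** *Let $q,t\ge1$ and $d\ge3$. For a generic polynomial of degree $d$ in $q$ variables, every formulation of treewidth at most $t$ has at least $\Phi/24$ variables.*

*Proof.* By Lemma 6, the polynomials that have a formulation with a given graph lie in a semialgebraic set of dimension at most $q+\dim\mathcal J$. Only finitely many graphs have $n<\Phi/24$. It is therefore enough to show that $\dim\mathcal J\ge M-q$ implies $\nu\ge\Phi/4$.

Since $M-q\ge3M/4$, Lemma 7 gives $\nu\ge\frac34\Phi_i$ for $i=1,2,4,5$.

If $q\ge d$, then $M_{d-1}=Md/(q+d)\le M/2$, and the third bound in (15) gives $\nu\ge\Phi_3/4$. If $q<d$, then $M\le4^d$, and (4) gives

$$\Phi_3\le M^{\lceil d/3\rceil/d}\le4^{2/3}\Phi_1<3\Phi_1.$$

So $\nu\ge\Phi_3/4$ in this case too. □

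## V. The Cost of Sparsification

Theorems 1 and 2 establish (3). This section evaluates the bound when $d$ or $q$ is fixed, and then considers several polynomials at once.

### A. Fixed Degree or Fixed Number of Variables

**Corollary 1.** *For a generic polynomial of degree $d\ge3$ and every treewidth bound $t\ge1$,*

$$n^{\min}=\Theta_d\Big(\min_{\lceil d/3\rceil\le r\le d}\ \max\{q^r,\ q^{d-r}/t\}\Big). \tag{16}$$

*In particular, the order is $q^{\lceil d/2\rceil}$ for $t=1$, and $q^{\lceil d/3\rceil}$ for unrestricted treewidth.*

*Proof.* We have $M_a=\Theta_d(q^a)$. Let $\Psi$ be the minimum in (16). Then $\Phi_1,\Phi_2,\Phi_3$ are $O_d(q^{\lceil d/3\rceil})$. For every $r$, $\Phi_4$ has the order of the geometric mean of $q^r$ and $q^{d-r}/t$. Also,

$$\min\{q^{j+1},q^{d-j}/t\}\le\max\{q^r,q^{d-r}/t\}$$

for all integers $j,r$, which bounds $\Phi_5$. Hence $\Phi=O_d(\Psi)$.

Conversely, $\max\{\Phi_3,\Phi_5\}$ has the order of

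$$\Lambda=\max\Big\{q^{\lceil d/3\rceil},\ \max_{0\le j<d}\min\{q^{j+1},q^{d-j}/t\}\Big\}.$$

Take the largest $r\le d$ with $q^r\le\Lambda$. Then $r\ge\lceil d/3\rceil$ and $q^{d-r}/t\le\Lambda$, so $\Psi\le\Lambda$.

For unrestricted treewidth, take $t=M$ and note that a formulation with at most $M$ variables has treewidth at most $M$. □

The first cases of (16) are as follows.

| Degree | Order of $n^{\min}$ |
|---|---|
| 3 | $q^2/t$ for $t\le q$, then $q$ |
| 4 | $q^2$ for every $t$ |
| 5 | $q^3/t$ for $t\le q$, then $q^2$ |
| 6 | $q^3$ for $t\le q$, then $q^4/t$ for $t\le q^2$, then $q^2$ |

Among degrees $d\ge3$, only $d=4$ permits a reduction to treewidth 1 at the cost of a constant factor.

**Corollary 2.** *For a generic polynomial of degree $d\ge3$ and every treewidth bound $t\ge1$,*

$$n^{\min}=\Theta_q\big(d^{q/3}+\sqrt{d^q/t}\,\big).$$

*Proof.* We have $M=\Theta_q(d^q)$. By (4), $M^{1/d}\le q+1$, and so $\Phi_2,\Phi_3\le(q+1)\Phi_1$. Likewise, $tM_r+M_{d-r-1}\ge2\sqrt{tM^{1-1/d}}$ gives $\Phi_5\le(q+1)\Phi_4$. □

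### B. Several Polynomials

The objective and constraints of (1) can share auxiliary variables. For representations of fixed degree, the best possible saving is determined next. Put $\omega_0=0$ and $\omega_r=mq^r$ for $r\ge1$.

**Theorem 3.** *Let $q,m,t\ge1$ and $d\ge3$. Any $m$ polynomials of degree at most $d$ in $q$ variables have a representation of treewidth at most $t$ with*

$$O_d\Big(\min_{0\le r<d}\big\{\omega_r+q^{\lceil(d-r)/2\rceil}+q^{d-r}/t\big\}\Big) \tag{17}$$

*variables. For a generic $m$-tuple, this order is optimal among representations.*

*Proof.* Put $b=\lceil(d-r)/2\rceil$. For the upper bound, apply Lemma 1 to the lists of all monomials of degree at most $r$, $b$ and $d-r-b$. Each monomial needs at most one product.

For the lower bound, we may assume that $q$ is large in terms of $d$, since otherwise the term $r=0$ in (17) is bounded. Fix $n$ and the graph. Map the coefficients of (5) and of the outputs to the resulting tuple of polynomials, truncated to an element of $\mathcal R^m$. This map is polynomial. As in Theorem 2, it suffices to bound $n$ from below when its differential has rank $mM$ at some point.

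By the chain rule, the derivative with respect to the coefficient of a monomial $\phi$ in $Q_j$ is $\mathbf w_j\phi$, where $\mathbf w_j\in\mathcal R^m$ does not depend on $\phi$. For the output $R_k$, it is $\mathbf e_k\phi$, where $\mathbf e_k$ is the $k$-th unit vector. The image of the differential thus lies in $WE$. Here $W$ is spanned by the $\mathbf e_k$ and $\mathbf w_j$, and $E\subseteq\mathcal R$ is spanned by the at most $4tn$ allowed monomials.

Fix $0\le r<d$. The elements of $W$ whose entries all have order greater than $r$ form a subspace of codimension at most $mM_r$. Its dimension is at most $n$, because it meets the span of the $\mathbf e_k$ trivially. Hence

$$mM\le nM_{d-r-1}+4tnmM_r. \tag{18}$$

Next, split the span of 1 and the variables into the elements of order at least $b$ and a complement. These have dimensions at most $n$ and $M_{b-1}$, respectively. This gives

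$$mM\le nM_{d-r-1}+mnM_{d-b}+mM_rM_{b-1}^2. \tag{19}$$

Since $r+2(b-1)\le d-1$, the last term is at most $mM/3$ for large $q$.

By (18) and (19), there is a constant $c=c(d)\in(0,1]$ such that, for every $r$, either

$$n\ge c\,mq^{r+1}\qquad\text{or}\qquad n\ge c\max\{q^b,\ q^{d-r}/t\}.$$

The second alternative holds at $r=d-1$, because $n\ge q$. Take the least $r$ at which it holds. If $r\ge1$, the first alternative at $r-1$ gives $n\ge c\,\omega_r$. In all cases, $n$ is at least $c/3$ times the minimum in (17). □

### C. Final Remarks and Future Work

The exponent 15 in (3) has not been optimized. It remains open whether $n^{\min}=\Theta(\Phi)$ with absolute constants.

The lower bounds concern generic data. A polynomial with few monomials or other structure may have a far smaller formulation. The lower bound of Theorem 3 is proved only for representations, whereas Theorem 2 covers all formulations.

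Treewidth enters the lower bounds only through the number of edges. They therefore also hold for every sparsity pattern with at most $tn$ cross terms. Small treewidth is only a sufficient condition for a low-rank SDP solution, and no claim is made here about the tightness of the relaxations. It would be useful to know how strong a relaxation can be at the minimum number of variables.

## VI. Conclusions

This paper determines the number of variables needed in a quadratic formulation of a generic polynomial of degree $d\ge3$, for every treewidth and up to a factor polynomial in $\min\{q,d\}$. For fixed degree, storing the coefficients in the constraints lowers the exponent of the standard lifting from $\lceil d/2\rceil$ to $\lceil d/3\rceil$. Inequalities, implicit variables and degenerate constraints cannot lower it further. Requiring treewidth 1 brings the exponent back to $\lceil d/2\rceil$, and the staircase (16) gives the cost of every intermediate treewidth.
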